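# Worse than Guessing: The Worst-Case Restart Complexity of FourierSAT

Claude

*Autonomous unpublished manuscript*

## Abstract

FourierSAT solves hybrid Boolean formulas by projected gradient descent on a multilinear polynomial, restarting from a uniformly random point whenever it gets stuck. Each run is known to reach an approximate critical point in polynomially many steps. How many runs are needed before one converges to a solution has not been determined.

We show that for satisfiable formulas with $n$ variables and clauses of length at most $k$, where $3\le k\le n$, the worst-case expected number of runs is $(nk)^{n/2}$ up to a factor $2^{O(n)}$. This exceeds the $2^n$ trials of random guessing, already on 3-CNF formulas that unit propagation solves. We then classify all finite constraint languages, allowing negations and constants. The worst case is $1$, $2^{\Theta(n)}$ or $n^{n/(d+1)}2^{\pm O(n)}$, where the integer $d$ is read off the truth tables. Finally, we bound two remedies. For fixed $k\ge3$, we find the exact exponential rate of an ideal optimizer that follows continuous non-increasing paths, and it loses to guessing when $k\ge6$. We also give two symmetric clauses on which every dynamic weighting, with steps scaled to the total weight, needs $n^{(1-o(1))n}$ runs.

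## 1 Introduction

Local search is one of the main approaches to Boolean satisfiability (SAT). Its running time is the cost of one run multiplied by the number of restarts, and the second factor usually dominates in the worst case. For discrete algorithms this factor has long been studied. Random guessing needs at most $2^n$ trials in expectation, and Schöning's random walk [7] needs $(2-2/k)^n\,\mathrm{poly}(n)$ on $k$-CNF formulas. Hirsch [8] proved exponential lower bounds for GSAT and related algorithms.

Kyrillidis, Shrivastava, Vardi and Zhang [1] proposed FourierSAT, which searches the solid cube instead of its vertices. It adds up the Fourier expansions of the clauses and applies projected gradient descent (PGD) from uniformly random points. The method treats CNF, XOR, cardinality (CARD) and not-all-equal (NAE) clauses alike. Later solvers accept all symmetric constraints, run on GPUs, adapt clause weights, or square the clause polynomials [2, 3, 4, 5].

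The guarantee in [1] concerns one run: on a formula with $m$ clauses, PGD reaches an $\epsilon$-critical point in $O(nm^2/\epsilon^2)$ steps. The number of restarts is left as a parameter. The authors note that the solver depends heavily on restarts, and they propose better static or dynamic weights as a direction for improvement.

The closest theoretical work is by Karalias, Peltonen, Kostin and Jegelka [6]. They give sufficient conditions on a starting point for PGD to solve a CNF formula. They also show that polynomially many restarts from a special distribution suffice for certain dense 3-coloring instances. On the negative side, they show that symmetric starting points can confine PGD to a subspace without solutions, but such starting points have measure zero. To our knowledge, neither a restart bound for all satisfiable formulas nor a super-exponential lower bound was known.

**Contributions.** We determine, up to single-exponential factors, how many restarts FourierSAT needs in the worst case before a run converges to a solution.

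For clause length at most $k$, with $3\le k\le n$, the answer is $(nk)^{n/2}$ (Theorem 1). The upper bound holds for arbitrary Boolean clauses and does not depend on their number. The lower bound holds for every choice of step sizes.

We then identify the constraints that cause super-exponential behavior (Theorem 2). CNF, NAE and CARD clauses do, and XOR clauses do not. Other languages realize an infinite sequence of intermediate rates $n^{n/3},n^{n/4},\dots$, and no further super-exponential rates occur.

Last, we ask how much can be gained by changing the algorithm. For fixed $k\ge3$, an ideal optimizer that follows continuous non-increasing paths needs $(1/\beta_k\pm o(1))^n$ restarts, for an explicit $\beta_k\le e/k$ (Theorem 3). For general symmetric clauses and steps scaled to the total weight, even weights chosen with knowledge of the solution leave the worst case at $n^{(1-o(1))n}$ (Theorem 4).

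## 2 Notations and Preliminaries

### Formulas and Their Objective Functions

A *clause* is any Boolean function of some of the $n$ variables, and its *length* is the number of those variables. A *formula* $f$ is a conjunction of $m$ clauses, with repetition allowed. Its *width* is the largest clause length. We identify an assignment with its set of True variables.

For $y\in[0,1]^n$, set each variable $i$ to True independently with probability $y_i$. Let $V_c(y)$ be the probability that clause $c$ is violated. Writing $y_T=\prod_{i\in T}y_i$,
$$V_c(y)=\sum_{T\text{ violates }c}\ y_T\prod_{j\in c\setminus T}(1-y_j),\qquad V=\sum_c V_c. \tag{1}$$
Under the substitution $x=1-2y$, the objective of [1] is $2V-m$.

Each $V_c$ is multilinear with values in $[0,1]$. Its first partial derivatives therefore lie in $[-1,1]$, and its second partial derivatives lie in $[-2,2]$.

### Runs and Restarts

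Let $\Pi$ clip each coordinate to $[0,1]$. A *run* with step sizes $\alpha_t>0$ and weights $w_c^t\ge0$ is a sequence
$$y^{t+1}=\Pi\Big(y^t-\alpha_t\sum_c w^t_c\,\nabla V_c(y^t)\Big).$$
The *standard run* has unit weights and $\alpha_t=\alpha=1/(2nm)$. This is the PGD iteration analyzed in [1, Theorem 4], written in our coordinates.

**Definition 1.** (Success) A run *succeeds* if $\inf_t V(y^t)=0$. We write $p(f)$ for the probability that the standard run succeeds from a uniformly random $y^0$. The expected number of runs is $1/p(f)$.

Success describes where the descent goes. A solver that also rounds and tests its starting points is guessing on the side, and needs at most $2^n$ restarts for that reason. Our lower bounds measure what the descent itself achieves.

Negating a variable is a symmetry of the cube that commutes with runs. We therefore assume that the all-False assignment $0$ is a solution, so every $T$ in (1) is nonempty. If $0$ is the only solution, then $V(y)\ge\max_i y_i$, so a run that stays in a closed set avoiding $0$ fails. We repeatedly use
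$$\mathrm{vol}\{y\ge0:\|y\|_1\le r\}=r^n/n!\le(er/n)^n. \tag{2}$$

## 3 The Worst-Case Number of Restarts

In this section we prove the main bound. Let $R(n,k)$ be the supremum of $1/p(f)$ over satisfiable formulas with $n$ variables and width at most $k$.

**Theorem 1.** (Restart complexity) *For $3\le k\le n$,*
$$\big(\sqrt{nk}/36\big)^n\le R(n,k)\le\big(10\sqrt{nk}\big)^n .$$
*The lower bound holds for a CNF formula with $n+k-1$ clauses that unit propagation solves.*

### Every Solution Has a Basin

Near a solution, individual coordinates may move the wrong way. Lemma 1 shows that the radial derivative still has the right sign. This property is known as weak quasi-convexity, or quasar-convexity [10].

**Lemma 1.** *If $f$ has width at most $k$ and $\|y\|_2^2\le1/(9k)$, then $\langle y,\nabla V(y)\rangle\ge V(y)/2$.*

**Proof.** By Cauchy–Schwarz, $\sum_{j\in c}y_j\le1/3$ for every clause $c$. Each term $M=y_T\prod_{j\in c\setminus T}(1-y_j)$ of (1) then satisfies
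$$\langle y,\nabla M\rangle=M\Big(|T|-\sum_{j\in c\setminus T}\frac{y_j}{1-y_j}\Big)\ge M\Big(1-\frac{1/3}{2/3}\Big)=\frac M2 .$$
Summing over the terms proves the lemma. ∎

**Proposition 1.** *Let $f$ have width at most $k$, where $1\le k\le n$, and let $\rho=1/(10\sqrt{nk})$. The standard run from any $y^0\in[0,\rho]^n$ satisfies $V(y^t)\le 2nm/(9kt)$ for all $t\ge1$.*

**Proof.** Let $\Phi(y)=\|y\|_2^2+2\alpha V(y)$. At the start, $V(y^0)\le mk\rho$. Since $k\le n$,
$$\Phi(y^0)\le n\rho^2+\frac{k\rho}{n}\le\frac1{100k}+\frac1{10k}\le\frac1{9k}.$$

Consider a step from $y$ to $y^+=y+\Delta$, where $\Phi(y)\le1/(9k)$. The Hessian of $V$ has norm at most $2km\le1/\alpha$ on the cube, so
$$2\alpha\big(V(y^+)-V(y)\big)\le2\alpha\langle\nabla V(y),\Delta\rangle+\|\Delta\|_2^2. \tag{3}$$
Since $y^+$ is a Euclidean projection, $\langle\Delta+\alpha\nabla V(y),\,y^+-z\rangle\le0$ for every $z$ in the cube. Taking $z=y$ and using (3) gives $V(y^+)\le V(y)$. Taking $z=0$ gives
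$$\|y^+\|_2^2-\|y\|_2^2=2\langle\Delta,y^+\rangle-\|\Delta\|_2^2\le-2\alpha\langle\nabla V(y),y+\Delta\rangle-\|\Delta\|_2^2 .$$
Adding (3) and applying Lemma 1, we obtain
$$\Phi(y^+)\le\Phi(y)-\alpha V(y). \tag{4}$$
Thus $\Phi\le1/(9k)$ throughout the run, and $t\alpha V(y^t)\le\sum_{s<t}\alpha V(y^s)\le1/(9k)$. ∎

### A Formula with a Small Basin

We first illustrate how many small errors can combine into a large one.

**Example 1.** The formula $\neg h\wedge\bigwedge_j(\neg x_j\vee h)$ has $V=y_h+(1-y_h)\sum_jy_j$. While the $j$-th implication drives $y_j$ to zero, it also raises $y_h$ by roughly $y_j^2/2$. If every $y_j$ is a large multiple of $1/\sqrt n$, these contributions carry $y_h$ to the wrong value $1$.

The proof below tracks these squares. The idea is related to the conservation of differences of squares in gradient flows on products [11]. To obtain the dependence on $k$, we let every clause push $k-1$ variables at once.

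**Definition 2.** (Hub formula) Split the variables into a set $H$ of $q=k-1$ *hubs* and a set $L$ of *leaves*. The *hub formula* consists of the CARD clause $c_0$ stating that no hub is True, together with the clauses
$$c_i=\neg x_i\vee\bigvee_{h\in H\setminus\{i\}}x_h\qquad(i=1,\dots,n).$$
Its width is $k$, and its only solution is $0$.

**Proposition 2.** *Let $3\le k\le n$ and $W\ge1$. Consider a run on the hub formula with arbitrary step sizes and arbitrary weights $w_c^t\in[1,W]$. If it succeeds, then*
$$\|y^0\|_1<8W+5\sqrt{Wn/k}.$$

**Proof.** Let $P=\prod_{h\in H}(1-y_h)$, and let $P_h$ and $P_{hg}$ be this product with the indicated factors omitted. At a given step, put $\sigma=\sum_{j\in L}w_jy_j$. The weighted objective is
$$V_w=w_0(1-P)+\sum_{h\in H}w_hy_hP_h+P\sigma .$$
For a leaf $j$ we have $\partial_jV_w=w_jP\ge0$. For a hub $h$, since $P_{hg}\ge P_h$,
$$-\partial_hV_w=P_h(\sigma-w_0-w_h)+\sum_{g\in H\setminus\{h\}}w_gy_gP_{hg}\ \ge\ P_h\Big(\sigma+\sum_{g\in H\setminus\{h\}}y_g-2W\Big). \tag{5}$$

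Define the closed sets
$$\mathcal T=\Big\{y:\sum_{h\in H}y_h\ge\min(q,4W)\Big\},\qquad \mathcal K=\mathcal T\cup\Big\{y:\sum_{j\in L}y_j\ge4W\Big\}.$$
A run cannot leave $\mathcal T$. If $q\le4W$, all hubs equal $1$ on $\mathcal T$, so $P_h=0$ because $q\ge2$. Otherwise the last bracket in (5) is at least $4W-1-2W>0$. In both cases no hub decreases.

A successful run has an iterate outside $\mathcal K$. Let $y^\ell$ be the first one. No iterate up to time $\ell$ lies in $\mathcal T$, so $\sigma\ge4W$ at every time $t<\ell$. Let $E_t$ be the value of $\alpha_tP\sigma$ at time $t$, and let $E=\sum_{t<\ell}E_t$.

*The hubs bound $E$ from above.* For $t<\ell$, (5) gives $y_h^{t+1}\ge\min(1,y_h^t+E_t/2)$. Hence $y_h^\ell\ge\min(1,E/2)$ for every hub. Since $y^\ell\notin\mathcal T$, we get $E<8W/q$.

*The leaves bound $E$ from below.* A leaf decreases by at most $\alpha_tw_jP$ in step $t$, so its square decreases by at most $2\alpha_tPw_jy_j^t$. Leaves never increase, and therefore
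$$\sum_{j\in L}(y_j^0-y_j^\ell)^2\le\sum_{j\in L}\big((y_j^0)^2-(y_j^\ell)^2\big)\le2E<\frac{16W}{k-1}\le\frac{24W}{k}.$$

Since $\sum_{j\in L}y_j^\ell<4W$, Cauchy–Schwarz gives $\sum_{j\in L}y^0_j<4W+5\sqrt{Wn/k}$. Finally, $y^0\notin\mathcal T$ gives $\sum_{h\in H}y_h^0<4W$. ∎

**Proof of Theorem 1.** Proposition 1 gives $p(f)\ge\rho^n$, which is the upper bound.

For the lower bound, let the hubs be $x_1,\dots,x_q$. Replace $c_0$ by the clauses $\neg x_i\vee x_1\vee\dots\vee x_{i-1}$ for $i\le q$. An assignment violating $c_0$ violates exactly one of these, and any other assignment violates none. So $V$ is unchanged, and unit propagation solves the resulting CNF formula.

By Proposition 2 with $W=1$, success requires $\|y^0\|_1<13\sqrt{n/k}$. By (2), this has probability at most $(13e/\sqrt{nk})^n\le(36/\sqrt{nk})^n$. ∎

**Remark.** The algorithm of [1] also calls procedures that look for a descent direction at a fixed point of PGD. They do not affect Theorem 1. In Proposition 1, every fixed point met has $V=0$ by (4).

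For the lower bound, a run with $\|y^0\|_1\ge13\sqrt{n/k}$ stays in $\mathcal K$. At a point of $\mathcal K$ with no hub equal to $1$, the right side of (5) is positive. If exactly one hub $g$ equals $1$, then $-\partial_hV\ge P_{hg}>0$ for the other hubs. So a fixed point in $\mathcal K$ has two hubs equal to $1$, and hence $V=1$. Nearby, $V\ge1+P\,(\sum_{h\in H}y_h-1)\ge1$. Such a point is a local minimum, and it does not round to the solution.

Starting at a uniformly random vertex trivially succeeds with probability at least $2^{-n}$. No fixed starting distribution is much better.

**Corollary 1.** *For every distribution on $[0,1]^n$ there is a satisfiable 3-CNF formula on which unit-weight runs started from that distribution succeed with probability at most $2^{-n+O(\sqrt n\log n)}$, whatever the step sizes.*

**Proof.** Take the formula of Theorem 1 with $k=3$, and negate variables so that its solution is a uniformly random vertex $b$. Fix $y^0$ and a vertex $z$ nearest to it. Success requires $\|y^0-b\|_1=O(\sqrt n)$, and each coordinate with $b_i\ne z_i$ contributes at least $1/2$ to this norm. Only $2^{O(\sqrt n\log n)}$ vertices $b$ qualify. Averaging over $y^0$ gives a suitable $b$. ∎

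## 4 Which Constraints Are Responsible?

We now fix the types of clauses. The proofs for this section and the next are in the Appendix.

Let $\Gamma$ be a nonempty finite set of non-constant Boolean functions. In a *$\Gamma$-formula*, each clause is a member of $\Gamma$ applied to constants and to literals of distinct variables. Let $R_\Gamma(n)$ be the supremum of $1/p(f)$ over satisfiable $\Gamma$-formulas on $n$ variables.

**Definition 3.** (Edge distance) An *edge in direction $i$* is a pair of assignments that differ only at $i$. It is *satisfied* if both ends satisfy $c$, and *pivotal* if exactly one does. The distance between two edges in direction $i$ is the number of other coordinates on which they differ.

The *edge distance* $d(c)$ is the least distance between a satisfied edge and a pivotal edge in the same direction. It is $\infty$ if there is no such pair. We put $d(\Gamma)=\min_{c\in\Gamma}d(c)$.

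Along a satisfied edge, a clause does nothing to hold its variable in place. A pivotal edge at distance $d$ lets errors of size $\delta$ in the other variables push that variable with a force of order $\delta^d$. Theorem 2 shows that this order determines the super-exponential part of the worst case.

**Theorem 2.** (Classification) *As $n\to\infty$, with constants depending only on $\Gamma$:*

1. *If every member of $\Gamma$ is a conjunction of literals, then $R_\Gamma(n)=1$.*
2. *If $d(\Gamma)=\infty$ and case 1 does not apply, then $R_\Gamma(n)=2^{\Theta(n)}$.*
3. *If $d(\Gamma)=d<\infty$, then $R_\Gamma(n)=n^{n/(d+1)}\,2^{\pm O(n)}$.*

Every positive integer $d$ occurs. The clause
$$G_d(z_1,\dots,z_d,h)=[\text{all }z_i\text{ are False}]\ \vee\ [\text{all }z_i\text{ and }h\text{ are True}]$$
has edge distance $d$. Table 1 lists some examples.

| Clause type (fixed length) | Edge distance | Worst-case restarts |
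|---|---|---|
| XOR of length at least 2 | $\infty$ | $2^{\Theta(n)}$ |
| $G_d$ | $d$ | $n^{n/(d+1)}2^{\pm O(n)}$ |
| CNF of length at least 2 | 1 | $n^{n/2}2^{\pm O(n)}$ |
| NAE of length at least 3 | 1 | $n^{n/2}2^{\pm O(n)}$ |
| CARD, neither constant nor a conjunction | 1 | $n^{n/2}2^{\pm O(n)}$ |

*Table 1: Theorem 2 for several clause types.*

## 5 Other Optimizers and Other Weights

### Arbitrary Descent Paths

The hub formula exploits the particular direction that the gradient takes. To separate this effect from the landscape itself, we allow an optimizer to choose any downhill route.

**Definition 4.** (Descent path) A *descent path* is a continuous path in $[0,1]^n$ along which $V$ does not increase and which ends at a point with $V=0$.

For $0<s<1/2$, define
$$\beta(s)=\inf_{\theta>0}\ e^{\theta s}\,\frac{1-e^{-\theta}}{\theta},\qquad \beta_k=\beta(1/k).$$

**Theorem 3.** (Ideal descent) *Fix $k\ge3$ and let $n\to\infty$.*

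1. *For every satisfiable formula of width at most $k$, descent paths exist from a set of volume at least $(\beta_k-o(1))^n$.*
2. *For some satisfiable CNF formula of width $k$, all descent paths start in a set of volume at most $(\beta_k+o(1))^n$.*

Thus for fixed $k$ the landscape forces only exponentially many restarts, and the factor $n^{n/2}$ comes from following the gradient. For example, $\beta_3\approx0.84$. However, the choice $\theta=k$ gives $\beta_k\le e/k$. For $k\ge6$, even ideal descent from uniform starting points is worse than guessing.

### Weighted Case

By Proposition 2 and (2), dynamic weights whose ratios are $o(n)$ still need super-exponentially many restarts on the hub formula. This includes weighting clauses by length, as in the experiments of [1].

For general symmetric clauses, which the solver of [2] accepts, we can remove every restriction on the ratios.

**Theorem 4.** (Arbitrary weights) *Let $k$ be sufficiently large, let $n$ be a multiple of $k$, and put $a=\lceil42\ln k\rceil$. There are a satisfiable formula with $2n/k$ symmetric clauses of length $k$ and a set $B$ of volume at most $(ea/k)^n$ with the following property. Every run that starts outside $B$ and satisfies $\alpha_t\sum_cw_c^t\le1/(2k)$ for all $t$ fails.*

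The weights may depend on the time, the starting point and the solution. In particular, the theorem covers PGD on the squared objective $\sum_cV_c^2$ of [5] under the same step condition, by taking $w_c=2V_c$.

For $k=n$ the formula has two clauses and needs $n^{(1-o(1))n}$ restarts. By Theorem 1, unit weights never need more than $(10n)^n$.

## 6 Conclusion and Future Directions

In the worst case, FourierSAT needs $(nk)^{n/2}2^{\pm O(n)}$ restarts to converge to a solution of a satisfiable formula of width $k\ge3$. For a fixed constraint language, the super-exponential part of the cost is determined by the edge distance. Ideal descent and arbitrary weights both remain worse than guessing on suitable formulas with long enough clauses.

Several questions remain open.

- **Unbounded weights on the original clause types.** The symmetric clauses in Theorem 4 are not of type CNF, XOR, CARD or NAE. We do not know how much unrestricted weights can help on those four types.
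- **The constant in the base.** Theorem 1 places $R(n,k)^{1/n}/\sqrt{nk}$ between $1/36$ and $10$. Its limit, if one exists, is unknown even for $k=3$.
- **Typical formulas.** Our results concern the worst case. It would be useful to know whether frequently occurring variables cause the effect of Example 1 in practical instances.

## Appendix

### Proof of Theorem 2: Upper Bounds

Let $k$ be the largest arity in $\Gamma$, and let $d=d(\Gamma)$. Fixing or negating arguments cannot decrease the edge distance, so every clause has $d(c)\ge d$.

In case 1, each clause has $V_c=1-\prod_{i\in S}(1-y_i)$ for some set $S$, so no coordinate ever increases. From $y^0\in[0,1)^n$, each $i\in S$ decreases by at least $\alpha\prod_{j\in S}(1-y_j^0)>0$ per step until it reaches $0$. Hence $p(f)=1$.

For $d=1$, the bound is Proposition 1. From now on let $2\le d\le\infty$ and $\delta=1/(4k)$. Let $S_c$ be the set of variables $i$ such that $\{i\}$ violates $c$. Let $I_c$ be the set of the other variables of $c$, and put $s_c=\sum_{i\in S_c}y_i$.

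**Lemma 2.** *For $y\in[0,\delta]^n$:*

1. *$V_c\le s_c$.*
2. *$\partial_iV_c\ge1/2$ for $i\in S_c$.*
3. *$|\partial_hV_c|\le s_c^d$ for $h\in I_c$, where $s_c^\infty=0$.*

**Proof.** We first show by induction on size that every $U\subseteq I_c$ satisfies $c$. This is clear for $|U|\le1$. Otherwise take distinct $h,g\in U$. The edge in direction $h$ with upper end $U\setminus\{g\}$ is satisfied. The parallel edge with upper end $U$ is at distance $1<d$, so it is not pivotal. Its lower end satisfies $c$, and hence so does $U$.

Every violating assignment therefore meets $S_c$, which proves part 1.

For part 2, $\partial_iV_c$ is the expectation of a quantity in $\{-1,0,1\}$ that equals $1$ when all other variables of $c$ are False. So $\partial_iV_c\ge1-2k\delta=1/2$.

For part 3, consider a pivotal edge in direction $h$ with lower end $U$. The parallel edge with lower end $U\cap I_c$ is satisfied, so $|U\cap S_c|\ge d$. Thus $|\partial_hV_c|$ is at most the probability that $d$ or more variables of $S_c$ are True, which is at most $s_c^d$. ∎

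Let $A_i$ be the number of clauses with $i\in S_c$, and let $B_i=\sum_{c:\,i\in I_c}s_c^d$. On $[0,\delta]^n$, Lemma 2 gives
$$\partial_iV\ge A_i/2-B_i,\qquad V\le\sum_iA_iy_i .$$
If $d=\infty$, then $B_i=0$. A run starting in $[0,\delta]^n$ stays there, and every coordinate with $A_i>0$ falls to $0$. Hence $p(f)\ge\delta^n$.

Now let $d$ be finite. Since $s_c^d\le k^{d-1}\sum_{i\in S_c}y_i^d$,
$$\sum_iB_i\le k^d\sum_iA_iy_i^d. \tag{6}$$
Put $\tau=1/n$ and $\Psi(y)=\sum_i(y_i+\tau)^{d+1}$. Suppose $\Psi(y)\le\delta^{d+1}$, so that $y_i+\tau\le\delta$ for all $i$. One step gives $y_i^+\le y_i-a_i+b_i$, where
$$a_i=\min(y_i,\alpha A_i/2),\qquad b_i=\alpha B_i .$$
Both $\alpha A_i$ and $\alpha B_i$ are at most $\alpha m\le\tau\le\delta$. Applying the mean value theorem to the decrease by $a_i$ and then to the increase by $b_i$,
$$\frac{\Psi(y^+)-\Psi(y)}{d+1}\le\sum_i\Big(b_i(2\delta)^d-a_i(y_i-a_i+\tau)^d\Big).$$

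We claim that $a_i(y_i-a_i+\tau)^d\ge\alpha A_iy_i^d/2$. If $a_i=\alpha A_i/2$, this follows from $a_i\le\tau$. Otherwise $a_i=y_i\le\alpha A_i/2\le\tau$, and the left side is $y_i\tau^d\ge\tau y_i^d$, which suffices.

Together with (6) and $(2\delta k)^d\le1/4$, the claim yields
$$\Psi(y^+)\le\Psi(y)-\frac{(d+1)\alpha}{4}\sum_iA_iy_i^d .$$
So the condition $\Psi\le\delta^{d+1}$ persists, and $\sum_t\sum_iA_i(y_i^t)^d<\infty$. It follows that $V(y^t)\to0$.

For large $n$, the condition holds on the cube $[0,\frac\delta2n^{-1/(d+1)}]^n$. Therefore $p(f)\ge(8k)^{-n}n^{-n/(d+1)}$. ∎

### Proof of Theorem 2: Lower Bounds

**Gadgets.** Restricting a member of $\Gamma$ to a pivotal edge gives a unit clause. We show that in cases 2 and 3 some $\Gamma$-formula on $q\ge2$ variables has the "all equal" objective
$$\mathrm{EQ}(z)=1-\prod_i(1-z_i)-\prod_iz_i .$$

In case 2, take a member that is not a conjunction, and fix the arguments on which it does not depend. It still has at least two solutions. No two are adjacent, because $d=\infty$. Restrict it to the subcube spanned by a closest pair of solutions. That subcube contains no other solution, so after negations the objective is $\mathrm{EQ}$.

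In case 3, take a satisfied edge and a parallel pivotal edge at distance $d$, and restrict to the subcube they span. Every other parallel edge in this subcube is at distance less than $d$ from both. It is therefore neither pivotal nor satisfied, so both its ends violate the clause. After negations the restriction is $G_d$, whose objective is
$$1-\prod_i(1-z_i)-h\prod_iz_i .$$
For $d\ge2$, setting $h$ to True gives $\mathrm{EQ}$ with $q=d$. For $d=1$, the clauses $G_1(z_1,z_2)$ and $G_1(z_2,z_1)$ together give $\mathrm{EQ}$ with $q=2$.

A *latch* is the $\Gamma$-formula with objective $2\,\mathrm{EQ}(z)+z_1$. Its only solution is $0$. Its partial derivatives are at most $3$ everywhere, and at most $-1$ at $(1,\dots,1)$.

**Case 2.** By continuity, all partial derivatives of a latch are negative on $[1-\epsilon,1]^q$ for some $\epsilon\in(0,1)$. A latch that starts in this box stays there. Hence $\lfloor n/q\rfloor$ disjoint latches give $p(f)\le(1-\epsilon^q)^{\lfloor n/q\rfloor}$.

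**Case 3.** Put one latch on $q$ hubs, and call the other variables leaves. Add the clause $G_d(x_S,x_h)$ for every set $S$ of $d$ leaves and every hub $h$. The only solution is $0$.

Let $\mu$ be the sum of the leaf coordinates, and let $e_d$ be their $d$-th elementary symmetric polynomial. The added clauses contribute $-e_d$ to the derivative of each hub. We use three consequences of the construction.

- Once all hubs equal $1$, they remain there and the run fails.
- If $\mu\ge d$, every hub has $-\partial_hV\ge(\mu-d)^d/d!-3$. Indeed, summing over ordered tuples of distinct leaves gives $d!\,e_d\ge\mu(\mu-1)\cdots(\mu-d+1)$.
- One step decreases $\mu$ by at most $\alpha qd\binom nd\le\alpha qn^d$.

Define $r$ by $r^{d+1}=2q\,4^dd!\,n^d$. Suppose that a successful run starts with $\mu\ge r$. Let $\ell$ be the first time at which $\mu<r/2$. Then $\alpha\ell\ge r/(2qn^d)$.

For large $n$, every hub has $-\partial_hV\ge(r/4)^d/d!$ before time $\ell$. Since
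$$\alpha\ell\cdot\frac{(r/4)^d}{d!}\ge\frac{r^{d+1}}{2q\,4^dd!\,n^d}=1,$$
all hubs equal $1$ at time $\ell$, a contradiction.

So success requires $\|y^0\|_1<r+q=O(n^{d/(d+1)})$. By (2), $p(f)\le n^{-n/(d+1)}2^{O(n)}$. ∎

### Proof of Theorem 3

The exponential Markov inequality gives
$$\mathrm{vol}\{y\in[0,1]^n:\|y\|_1\le sn\}\le\beta(s)^n. \tag{7}$$
Taking $n=1$ shows that $\beta(s)\ge s$. Thus $\ln\beta$ is finite and, as an infimum of affine functions, concave. Hence $\beta$ is continuous on $(0,1/2)$.

**Part 2.** We use a variant of the classical hard instance for the random walk algorithm [9]. Take all clauses of length $k$ with exactly one negative literal, and add the unit clauses $\neg x_1,\dots,\neg x_{k-1}$. The only solution is $0$.

Put $\bar y=\|y\|_1/n$ and $\varphi(s)=s(1-s)^{k-1}$. Only $O(n^{k-1})$ ordered $k$-tuples have a repeated entry, so uniformly on the cube
$$(k-1)!\,V(y)=n^k\big(\varphi(\bar y)+O(1/n)\big).$$
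The function $\varphi$ is strictly decreasing on $[1/k,1]$. Fix a small $\epsilon>0$. A path to $0$ from a point with $\bar y\ge1/k+\epsilon$ must cross the set $\bar y=1/k$. For large $n$, the value of $V$ there is strictly larger than at the start.

So all descent paths start in $\{\bar y<1/k+\epsilon\}$. Apply (7) and let $\epsilon\to0$.

**Part 1.** Fix $0<s<1/k$. We show that the segment from $y$ to $0$ is a descent path for many $y$.

Say that a term $y_T\prod_{j\in J}(1-y_j)$ of (1) has *type* $(u,v)=(|T|,|J|)$. Here $u\ge1$ and $u+v\le k$. Let $N_{uv}$ be the number of terms of this type in $V$.

For $N_{uv}>0$ and $0\le r\le v$, let $A_{uvr}(y)$ be the average of $y_{T\cup U}$ over these terms and over all $r$-subsets $U\subseteq J$. There are at most $k^3$ such polynomials, and each is a convex combination of multilinear monomials of degree $u+r$. We have
$$V(\lambda y)=\sum_{u,v}N_{uv}\sum_{r=0}^v(-1)^r\binom vr\lambda^{u+r}A_{uvr}(y).$$

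Call $y$ *regular* if $|A_{uvr}(y)-s^{u+r}|\le\epsilon$ for all these polynomials. Let $y$ be regular and $0<\lambda\le1$. The $\lambda$-derivative of the inner sum, divided by $\lambda^{u-1}$, is within $k2^k\epsilon$ of
$$s^u(1-\lambda s)^{v-1}\big(u-(u+v)\lambda s\big)\ \ge\ (s/2)^k(1-ks)>0.$$
Fix $\epsilon=\epsilon(k,s)>0$ so small that these derivatives are positive. Then every regular point has a descent path.

It remains to bound the volume of the regular points. We use Cramér's change of measure and the usual separation of influential variables.

Choose $\theta>0$ so that the density $e^{-\theta z}/Z$ on $[0,1]$ has mean $s$, where $Z=(1-e^{-\theta})/\theta$. Draw the coordinates of $y$ independently from this density. Put $\tau=\epsilon^2/(8k^4)$.

Call a variable *heavy* if, in some $A_{uvr}$, the monomials containing it have total coefficient greater than $\tau$. There are at most $k^4/\tau$ heavy variables. Let $y'$ be $y$ with every heavy coordinate replaced by $s$.

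Each $A_{uvr}(y')$ has mean $s^{u+r}$. Two of its monomials are independent unless they share a non-heavy variable. Its variance is therefore at most $\sum_{i\text{ not heavy}}m_i^2\le k\tau$, where $m_i$ is the total coefficient of the monomials containing $i$.

By Chebyshev's inequality and a union bound, all $A_{uvr}(y')$ are within $\epsilon/2$ of their means with probability at least $1/2$. Independently, all heavy coordinates are within $\epsilon/(2k)$ of $s$ with probability bounded below in terms of $k$ and $s$. If both events occur, $y$ is regular.

The event $\|y\|_1\ge sn-n^{2/3}$ has probability $1-o(1)$. So for large $n$, the regular points in this event have probability at least some $\kappa=\kappa(k,s)>0$. Lebesgue measure has density $Z^ne^{\theta\|y\|_1}$ with respect to our distribution. These points therefore have volume at least
$$\kappa\,(Ze^{\theta s})^ne^{-\theta n^{2/3}}\ge(\beta(s)-o(1))^n,$$
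uniformly over formulas. Letting $s\to1/k$ completes the proof. ∎

### Proof of Theorem 4

Split the variables into blocks of size $k$. In each block, let $N$ be the number of True variables, and impose
$$c_1:\ N\in\{0,a\},\qquad c_2:\ N=0\ \text{ or }\ N>a .$$
The only solution is $0$.

We study one block, with coordinates $y\in[0,1]^k$. Under independent rounding, put $p_r=\Pr[N=r]$ and $Q(y)=\Pr[N\ge a]$. Let $p_r^i$ be the probability that exactly $r$ variables other than $i$ are True. Then $\partial_iQ=p^i_{a-1}\in[0,1]$, and $p^i_r\le Q$ for $r\ge a$.

We use the classical fact that the distribution of a sum of independent Bernoulli variables is log-concave with no internal zeros, and hence unimodal [12].

**Lemma 3.** *If $Q(y)\ge1/(8k)$, then $Q(y^+)\ge1/(8k)$ after any step allowed in Theorem 4.*

**Proof.** If both weights of the block vanish, nothing moves. Otherwise rescale so that $w_1+w_2=1$ and $\alpha\le1/(2k)$. Before clipping, coordinate $i$ changes by $\alpha(u_i-p_0^i)$, where
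$$u_i=w_1(p^i_{a-1}-p^i_a)+w_2p^i_a .$$

We first bound $p_0^i$. Since $1/(8k)\le Q\le(e\|y\|_1/a)^a$ and $2^{-a}<1/(8k)$, we have $\|y\|_1\ge a/6$. Hence $p_0^i\le e^{1-a/6}\le k^{-6}$. With $\tilde y=\Pi(y+\alpha u)$, it follows that
$$Q(y^+)\ge Q(\tilde y)-\alpha k^{-5}. \tag{8}$$

*Case $Q>1/(2k)$.* Every $u_i$ is at least $-p_a^i\ge-Q$. So $Q(\tilde y)\ge Q-\alpha kQ\ge Q/2>1/(4k)$, and (8) gives the claim.

*Case $Q\le1/(2k)$.* For each $i$, the largest probability $p^i_r$ is at least $1/k\ge2Q$. So it occurs at some $r<a$, and it is at least $2p_a^i$. Log-concavity then gives $p^i_{a-1}\ge2^{1/a}p^i_a$. Consequently
$$u_i\ge p_a^i/(2a)\ge0\qquad\text{for all }i .$$

Similarly, the largest $p_r$ is at least $1/(k+1)>Q$, so it occurs at some $r<a$. By unimodality, $p_a\ge Q/k\ge1/(8k^2)$. Since $\sum_i(1-y_i)p_a^i=(k-a)p_a$ and $a\le k/2$, some $i$ satisfies
$$\gamma:=(1-y_i)\,p_a^i\ge\frac1{16k^2}.$$
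For this $i$, we have $\tilde y_i-y_i=\min(\alpha u_i,1-y_i)\ge\alpha\gamma/(2a)$ and $\partial_iQ(y)\ge p^i_a\ge\gamma$.

Moreover $\tilde y\ge y$ in every coordinate, and $Q$ is monotone and multilinear. Hence
$$Q(\tilde y)\ge Q(y)+\frac{\alpha\gamma^2}{2a}\ge Q(y)+\frac{\alpha}{512\,a\,k^4}.$$
For large $k$ we have $k\ge512a$, and (8) gives $Q(y^+)\ge Q(y)$. ∎

If a block starts with $\|y\|_1\ge a$, then $a\le\mathbb E[N]\le a-1+kQ$, so $Q\ge1/k$. By Lemma 3, the block stays in the closed set $\{Q\ge1/(8k)\}$. This set avoids $0$, so the run fails.

Let $B$ be the set of points at which every block has coordinate sum less than $a$. By (2), its volume is at most $(a^k/k!)^{n/k}\le(ea/k)^n$. ∎
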